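# The Cost of Covering in Alternating Data Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The emptiness checks of Iosif and Xu for alternating data automata keep one formula per sequence of input events, and drop a sequence when its formula entails another one. We determine the cost of this covering rule when the formulae are exact and the data are integers, which quantifier-free rules may only compare for order and equality. Emptiness is in PSPACE for this class. We show that the antichain iteration always terminates and that its worst-case number of rounds is Ackermannian, whereas doubly exponentially many rounds suffice if a formula may be covered by a disjunction. The lower bound carries over to their versions of lazy predicate abstraction and IMPACT, when these are run with strongest interpolants. Moreover, deciding whether the removal of an input event leaves the antichain unchanged is Ackermann-complete.

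## I. Introduction

Many verification procedures unfold a system into a tree labeled with sets of configurations, and cut a branch when its label brings nothing new. This idea is common to antichain algorithms [7], lazy abstraction [10] and IMPACT [14]. In its cheapest form, which we call *covering*, a label is compared with one stored label at a time, rather than with their union. Each test is then a small entailment query, but the tree may have to grow deeper before it closes.

Iosif and Xu [11] apply covering to alternating data automata. They first describe an exact procedure, which associates a post-image with each sequence of input events and keeps the antichain of maximal post-images. Since infinite antichains can make it diverge, they go on to two abstraction refinement semi-algorithms with the same covering rule. Emptiness is undecidable in their setting, so no running time is given. One may hope for good bounds over a data theory in which emptiness is easy and infinite antichains do not occur.

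In this paper we examine this question for *order automata*, whose rules are quantifier-free and compare integer variables using only $<$ and equality. We show that the exact procedure terminates on all of them, after an at most Ackermannian number of rounds. The bound is primitive recursive for each fixed number of variables.

Our main result is a matching lower bound: some order automata of size $O(k)$ require $A_k(k)$ rounds, where $A$ is the Ackermann function. The cause is the covering rule, since the union of the post-images is complete after doubly exponentially many rounds. Both semi-algorithms of [11] inherit the lower bound when they use strongest interpolants. We make no such claim for other interpolants. Finally, we show that deciding whether an event contributes to the antichain is Ackermann-complete, which is a statement independent of any algorithm.

The difficulty is that order constraints can increment a counter, reset it and bound it from above, but cannot decrement it. No single configuration needs a very long run. However, a post-image records the outcomes of all runs on a sequence, under all values of the bounds, and a covering sequence must reproduce all these outcomes at once. We use this to make words spell the letters of a much larger alphabet, and then iterate the construction.

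**Related Work.** Systems with order and gap-order constraints have been studied by Revesz [17], Čerāns [6], Demri and D'Souza [8], and Bozzelli and Pinchinat [5]. The PSPACE bound and the effective convergence of the union of post-images belong to this line of work. We bound the latter only for comparison, by an argument in the style of Rackoff [16]. We know of no earlier bounds for covering by a single post-image in this setting.

Termination alone can be derived from Maclagan's theorem on antichains of monomial ideals [12]. The generic bounds for that ordering, due to Balasubramanian [2], lie far beyond the Ackermann function. We avoid them by working with $\omega$-vectors, as Valk and Jantzen do [21].

Our lower bound uses a variant of B-automata [3] and R-automata [1]. It borrows two ideas: Stockmeyer's nested yardsticks [20], which give towers of exponentials, and pairs of counters with a constant sum, familiar from Petri nets. The Ackermann-hardness proof for lossy counter machines [19] relies on decrements and does not apply here. Karp–Miller trees exhibit a similar gap between an algorithm and the problem it solves [13], [16], but again for systems with decrements.

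## II. Preliminaries

We write $[i,j]$ for $\{i,\ldots,j\}$ and $f^i$ for the $i$-th iterate of $f$. The Ackermann functions are
$$A_0(m)=m+1,\qquad A_{k+1}(m)=A_k^{m+1}(1).$$
They satisfy $A_{k+1}(m)\ge A_k(m+1)$. A function is *at most Ackermannian* if it is bounded by $A_{f(n)}(f(n))$ for some primitive recursive $f$. This property is preserved by composition, on either side, with monotone primitive recursive functions. ACK is the class of problems decidable in at most Ackermannian time, and hardness is meant under primitive recursive many-one reductions [18].

We denote by $\mathfrak F_k$ the $k$-th level of the fast-growing hierarchy [9]. Each level is closed under composition, $\mathfrak F_2$ consists of the elementary functions, and the union of the levels is the class of primitive recursive functions. For $k\ge3$, no function in $\mathfrak F_{k-2}$ bounds $A_k$.

A sequence $x_0,x_1,\ldots$ in $\mathbb N^k$ is *bad* if there are no $h<i$ with $x_h\le x_i$ componentwise. We use the following known bound; see [9, Proposition 5.2] and [18, Section 3.2].

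**Proposition 1.** *Fix a strictly increasing elementary function $g$ with $g(y)>y$. Consider the bad sequences in $\mathbb N^k$ in which all entries of $x_i$ are at most $g^i(y)$. Their maximal length is at most Ackermannian in $k+y$. For fixed $k$, it is bounded by a function of $y$ in $\mathfrak F_{k+2}$.*

## III. Order Automata and Their Antichains

An *alternating data automaton* [11] over a finite set $\Sigma$ of events is a tuple $\mathcal A=\langle\mathbf x,Q,\iota,F,\Delta\rangle$, where:

- $\mathbf x$ is a finite set of data variables;
- $Q$ is a finite set of boolean variables, the states, and $F\subseteq Q$;
- $\iota$ is a positive boolean formula over $Q$;
- each rule $\Delta(q,a)$ is a formula over $Q$, the previous values $\overline{\mathbf x}$ and the current values $\mathbf x$, in which states occur positively.

Rules that are not listed are $\bot$. We call $\mathcal A$ an *order automaton* if the data range over $\mathbb Z$, the rules are quantifier-free, and all data atoms have the form $y<y'$ or $y\approx y'$ for variables $y,y'$. We write $d=|\mathbf x|\ge1$. The size $n$ of $\mathcal A$ is the total length of $\iota$ and the rules, and we assume $n\ge\max(2,d,|Q|,|\Sigma|)$.

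A *configuration* is a pair $(\beta,\nu)$ with $\beta\subseteq Q$ and $\nu:\mathbf x\to\mathbb Z$. It is *initial* if $\beta$ satisfies $\iota$, and *accepting* if $\beta\subseteq F$. There is an $a$-step from $(\beta,\nu)$ to $(\beta',\nu')$ if $\Delta(q,a)$ holds for every $q\in\beta$, with $\overline{\mathbf x},\mathbf x,Q$ interpreted by $\nu,\nu',\beta'$. The language of $\mathcal A$ is empty iff no path leads from an initial to an accepting configuration.

For a formula $\phi$ positive in $Q$, the formula $\mathsf{Post}(\phi,u)$ of [11] defines the configurations reached from the models of $\phi$ by reading $u\in\Sigma^*$. The *post-image* $P(u)$ is the set defined by $\mathsf{Post}(\iota,u)$.

The *antichain iteration* starts from $\{P(\varepsilon)\}$. In each round it adds the one-event successors of the stored sets, and retains the sets that are maximal for inclusion. By monotonicity, after $i$ rounds it holds the maximal sets among the $P(v)$ with $|v|\le i$. We compare two quantities:

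- the *covering depth* $\mathsf{cd}(\mathcal A)$ is the least $D$ such that every $P(u)$ is included in some $P(v)$ with $|v|\le D$;
- the *union depth* $\mathsf{ud}(\mathcal A)$ is the least $D$ such that every $P(u)$ is included in $\bigcup_{|v|\le D}P(v)$.

The iteration becomes stationary after exactly $\mathsf{cd}(\mathcal A)$ rounds. Any other order of exploration must also reach a sequence of at least that length before all post-images are covered.

***Example.*** Let $\iota=q_0$ and
$$\Delta(q_0,a)\equiv q\wedge x\approx y,\qquad \Delta(q,a)\equiv q\wedge x\approx\overline x\wedge y>\overline y.$$
For $i\ge1$, the set $P(a^{i+1})$ is defined by $q\wedge y-x\ge i$. There are infinitely many post-images, but the covering depth is $2$. □

## IV. Termination and Upper Bounds

The *shape* of a configuration $(\beta,\nu)$ consists of $\beta$ and the preorder that $\nu$ induces on $\mathbf x$. If $b_1<\cdots<b_\ell$ are the distinct values of $\nu$, its *gaps* are the numbers $b_{i+1}-b_i-1$. A finite path can be guessed one shape at a time, realized over $\mathbb Q$ and then scaled into $\mathbb Z$. This is why emptiness is in PSPACE. Inclusion between post-images depends on the gaps as well.

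An *ideal* is given by a shape and a bound in $\mathbb N\cup\{\omega\}$ for each gap. It is the set of configurations of that shape that respect the bounds. Its *norm* is the largest finite bound, or $0$ if there is none. For a configuration $\gamma$, let $\gamma^K$ be the ideal obtained from the shape and gaps of $\gamma$ by replacing each gap larger than $K$ with $\omega$.

A short word cannot distinguish between large gaps:

**Lemma 1.** *In an order automaton, if $K\ge d|v|$, then $\gamma\in P(v)$ iff $P(v)$ meets $\gamma^K$.*

Meeting an ideal is a regular property of words:

**Lemma 2.** *In an order automaton, let $J$ be an ideal of norm at most $K$, where $K\ge n$. Then $\{v\mid P(v)\cap J\ne\emptyset\}$ is accepted by a nondeterministic finite automaton with at most $K^{5n}$ states.*

To cover a given $P(u)$, we try a shortest word that meets the ideals collected so far. Each failure supplies a new ideal, and these ideals form a bad sequence.

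**Theorem 1.** *For order automata $\mathcal A$ of size $n$ with $d$ variables, the following hold:*

1. *$\mathsf{cd}(\mathcal A)$ is finite and at most Ackermannian in $n$. For fixed $d$, it is bounded by a function of $n$ in $\mathfrak F_{d+3}$.*
2. *$\mathsf{ud}(\mathcal A)\le n^{(6n)^d}$.*

## V. An Ackermannian Lower Bound

### A. Capacity Automata

A *capacity automaton* $\mathcal B$ is a nondeterministic finite automaton with one initial state, equipped with *counters*, initially zero, and read-only *parameters*. A transition reads a letter and checks a conjunction of tests $z\le t$ or $z<t$, where $z$ is a counter and $t$ a parameter. It then keeps, increments or resets each counter. For a valuation $c$ of the parameters in $\mathbb N$, we write $L_c(\mathcal B)$ for the accepted language.

Let $\vec{\mathcal B}=(\mathcal B^j)_j$ be a finite family of capacity automata with disjoint states and a common alphabet $\Gamma$, counters and parameters. The *profile* of $w\in\Gamma^*$ is
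$$\pi(w)=\{(j,c)\mid w\in L_c(\mathcal B^j)\}.$$

We define an order automaton $\mathcal A[\vec{\mathcal B}]$ over $\Gamma\cup\{\#\}$. Its variables are the counters, the parameters and an origin $o$. Its states are those of the $\mathcal B^j$, a state $q_{\mathrm{in}}$, and a state $f_j$ for each $j$. We set $\iota=q_{\mathrm{in}}$ and $F=\emptyset$. The rules are as follows:

- On $\#$, the state $q_{\mathrm{in}}$ moves to the initial state of some $\mathcal B^j$. It requires $z\approx o$ for all counters and $o\le t$ for all parameters.
- On $a\in\Gamma$, a state of $\mathcal B^j$ chooses one of its $a$-transitions. The tests are applied to the previous values. Keeping, incrementing and resetting $z$ become $z\approx\overline z$, $z>\overline z$ and $z\approx o$.
- On $\#$, a final state of $\mathcal B^j$ moves to $f_j$ and requires $z\approx o$ for all counters.

Rules of the last two kinds leave $o$ and the parameters unchanged.

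**Lemma 3.** *The language of $\mathcal A[\vec{\mathcal B}]$ is empty. If $\pi(w)\neq\emptyset$, then $P(\#w\#)\subseteq P(v)$ iff $v=\#w'\#$ for some $w'\in\Gamma^*$ with $\pi(w)\subseteq\pi(w')$.*

We must therefore find a profile that no short word can match.

### B. Simulating Large Alphabets

A word split into parts of lengths $i$ and $j$, with $i+j=N$, can stand for the letter $i\in[0,N]$. An upper bound on $j$ then acts as a lower bound on $i$. We use this to locate the letter relative to a window $[s,s+4]$.

A *verdict* is a number $r\in[-1,5]$. It is *admissible* for the *counts* $(i,j)\in\mathbb N^2$ under $(s,t)\in\mathbb N^2$ if
$$(r=5\ \text{ or }\ i\le s+r)\quad\text{and}\quad(r=-1\ \text{ or }\ j\le t+4-r).$$
Let $N=s+t+4$. The *true verdict* is the element of $[-1,5]$ nearest to $\min(i,N)-s$.

**Lemma 4.** *With this notation, the following hold:*

1. *If $i+j\ge N$, only the true verdict can be admissible.*
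2. *If $i+j=N$, the true verdict is admissible.*
3. *For any $i,j$, if the least admissible verdict $r$ exists and lies in $[0,4]$, then $i=s+r$.*

A capacity automaton with parameters $s,t$ can guess a verdict and check its admissibility with one counter $z$. Each of the two conditions bounds a count by a parameter plus some $\delta\in[-1,4]$. For $\delta\ge0$, the automaton leaves the first $\delta$ symbols uncounted and tests with $\le$. For $\delta=-1$, it counts all symbols and tests with $<$. It resets $z$ after each part.

### C. Iterating the Simulation

Let $W=\{0,1,2,4\}$. A *block* is a word $0^i\,1\,0^j\,2$ with $i+j\ge6$, and its counts are $(i,j)$. A *row* is a sequence of blocks followed by $4$. We define capacity automata $\mathcal B_k$ over $W$:

- $\mathcal B_0$ has no counters or parameters. It accepts the words with at least six occurrences of $0$.
- $\mathcal B_{k+1}$ extends $\mathcal B_k$ with one new counter and two new parameters $s,t$. It reads a non-empty sequence of rows and chooses, for each block, a verdict admissible under $(s,t)$. It accepts if, in every row, the verdicts that belong to $W$ spell a word accepted by $\mathcal B_k$.

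A *controller*, whose size does not depend on $k$, checks the format and the verdicts. On the last letter of a block it passes the verdict to $\mathcal B_k$, if that verdict is in $W$. On the letter $4$ it checks that $\mathcal B_k$ is in a final state and restarts it with zero counters. Thus $\mathcal B_k$ has $k$ counters, $2k$ parameters and size $2^{O(k)}$.

For $w\in\mathbb N^*$ and $p\in\mathbb N$, the *view* $w|_p\in W^*$ is obtained by subtracting $p$ from each letter and deleting the results that are not in $W$. A *probe* for $\mathcal B_k$ is a pair $(p,c)$ of an *offset* $p$ and a valuation $c$ of the parameters. A word $w$ *passes* a set $C$ of probes if $w|_p\in L_c(\mathcal B_k)$ for all $(p,c)\in C$.

**Lemma 5.** *For all $k,m\ge0$ there is a finite set $C_{k,m}$ of probes for $\mathcal B_k$, with offsets in $[0,2m]$, such that some word passes $C_{k,m}$ and every such word has length at least $2A_k(m)+4$.*

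The reason is that a row at offset $2h$ is seen as a single block at offset $2h+2$. The length forced at one offset thus becomes the size of the alphabet available at the next.

***Example.*** At offsets $0,1,2$, the automaton $\mathcal B_0$ demands six copies of each of the letters $0,1,2$. The automaton $\mathcal B_1$ makes the same demand on encoded letters, using offset $0$ and $(s,t)\in\{(0,2),(1,1),(2,0)\}$. Each row then needs $18$ blocks, as in
$$(1\,0^6\,2)^6\ (0\,1\,0^5\,2)^6\ (0^2\,1\,0^4\,2)^6\ 4.$$
Insert the letter $3$ after the first $i$ blocks. The view at offset $0$ does not change, and the view at offset $2$ is $0^i\,1\,0^{18-i}\,2$. So the row now encodes a letter of $[0,18]$. □

Combining Lemmas 3 and 5 gives the main result.

**Theorem 2.** *There are order automata $\mathcal A$ with empty language and the following properties:*

1. *For all $k,m\ge0$: $3k+1$ variables, size $2^{O(k)}(m+1)^2$, no universal branching, and $\mathsf{cd}(\mathcal A)\ge A_k(m)$.*
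2. *For all $k\ge1$: six events, size $O(k)$, and $\mathsf{cd}(\mathcal A)\ge A_k(k)$.*

With $d$ variables, the worst-case covering depth therefore lies between levels $d/3-O(1)$ and $d+3$ of the fast-growing hierarchy. We leave the exact level open.

## VI. Lazy Predicate Abstraction and IMPACT

Algorithms 1 and 2 of [11] build a tree labeled with formulae and refine it by interpolation. An interpolation problem is given by a formula $\phi$ and a word $a_1\ldots a_\ell$ that leads from no model of $\phi$ to an accepting configuration. We call $\ell$ its *length*. Its *strongest interpolant* consists of the formulae $\mathsf{Post}(\phi,a_1\ldots a_i)$ for $i\in[0,\ell]$. This choice meets the requirements of [11], whose Proposition 1 obtains positive interpolants by taking such post-images.

We need only three properties of the two algorithms:

- **(a)** Every label is a conjunction, possibly empty, of formulae taken from $\iota$, $\bot$ and earlier interpolants.
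- **(b)** Every interpolation problem starts from $\iota$ or from a label.
- **(c)** When emptiness is reported, each post-image is included in the set defined by a single label, and this label is not $\top$.

The first two can be read off the pseudocode. The inclusion in (c) comes from the proofs of [11, Theorems 1 and 2]. The label is not $\top$ because a label that admits an accepting configuration triggers a refinement.

**Theorem 3.** *Suppose that either algorithm of [11], run with strongest interpolants, reports that an order automaton $\mathcal A$ is empty. Then its interpolation problems have total length at least $\mathsf{cd}(\mathcal A)$. In particular, with these interpolants neither algorithm has a primitive recursive time bound on order automata.*

The choice of interpolants matters. The post-images computed over $\mathbb Q$ are quantifier-free and remain valid interpolants over $\mathbb Z$. There are only doubly exponentially many of them up to equivalence, and the theorem does not apply to them.

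## VII. Deciding Whether an Event Is Redundant

One might try to compute the final antichain by acceleration, or to store it symbolically, without enumerating long words. To rule this out, call an event $e$ *redundant* if every $P(u)$ is included in some $P(v)$ with $v\in(\Sigma\setminus\{e\})^*$. Equivalently, removing $e$ leaves the final antichain unchanged.

**Theorem 4.** *Deciding whether a given event of a given order automaton is redundant is ACK-complete.*

Hence the antichain cannot be computed in primitive recursive time in any representation that has a primitive recursive equality test. By contrast, whether removing $e$ changes the union of the post-images can be decided in elementary time, by Theorem 1(2) and the decision procedure for Presburger arithmetic [15].

## Appendix

Unless stated otherwise, paths start in an initial configuration. The rules of an order automaton make sense over any linear order. Applying a strictly increasing map to all values of a path gives another path that reads the same word.

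### A. Proof of Lemma 1

One direction holds because $\gamma\in\gamma^K$. For the other, take a path reading $v$ that ends in some $\gamma''\in\gamma^K$. Replace each value by its rank among the values on the path. The new path ends in a configuration $\gamma'$ with the shape of $\gamma$.

A gap of $\gamma'$ counts the values of the old path that lie strictly between two consecutive values of $\gamma''$. It is therefore at most the corresponding gap of $\gamma''$. It is also at most $d|v|\le K$, since these values occur in the first $|v|$ configurations.

The first bound handles the gaps of $\gamma$ that are at most $K$, and the second handles the others. So no gap of $\gamma'$ exceeds the corresponding gap of $\gamma$. Hence some strictly increasing map $\mathbb Z\to\mathbb Z$ sends $\gamma'$ to $\gamma$, and $\gamma\in P(v)$. □

### B. Proof of Lemma 2

We build a linear order $E\subseteq\mathbb Q$. Start with the values of a configuration $\gamma_J$ that has the shape of $J$. Between two consecutive values, insert exactly $b$ points if $J$ gives this gap the finite bound $b$. Let $X$ be the resulting finite set, so $|X|\le d(K+1)$. Then add all rationals in the gaps with bound $\omega$ and in the two unbounded intervals. There are at most $d+1$ such *dense intervals*.

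The set $P(v)$ meets $J$ iff some path over $E$ reads $v$ and ends in $\gamma_J$. Indeed, an integer path ending in $J$ uses at most $b$ values inside a gap with bound $b$. Its values therefore embed into $E$ so that the last configuration goes to $\gamma_J$. Conversely, replacing values by ranks turns such a path over $E$ into an integer path ending in $J$.

The automorphisms of $E$ that fix $X$ pointwise preserve steps and initial configurations, and they fix $\gamma_J$. Take the orbits of configurations as states, with an $a$-transition wherever two representatives have an $a$-step. Every path of orbits lifts, one step at a time, to a path of configurations. With $\{\gamma_J\}$ as final state, this automaton accepts the required language.

An orbit is determined by $\beta$ and, for each variable, either a point of $X$, or a dense interval and a rank among the values in that interval. This gives at most $d(K+1)+d(d+1)\le3K^2$ choices per variable. Hence there are at most $(6K^2)^n\le K^{5n}$ orbits. □

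### C. Proof of Theorem 1

(1) Fix $u\in\Sigma^*$. We construct words $v_0,v_1,\ldots$ and ideals $J_0,J_1,\ldots$, each of which meets $P(u)$. Let $v_i$ be a shortest word whose post-image meets all of $J_0,\ldots,J_{i-1}$. It exists because $u$ has this property.

If $P(u)\subseteq P(v_i)$, we stop. Otherwise, choose $\gamma\in P(u)\setminus P(v_i)$ and set $J_i=\gamma^{d|v_i|}$. By Lemma 1, $P(v_i)$ misses $J_i$. Since it meets all earlier ideals,
$$J_h\not\subseteq J_i\quad\text{for all }h<i.\tag{1}$$

Let $g(y)=(y+2)^{6y}$ and $y_i=g^i(n)$. From $y_i^{5n+1}\le g(y_i)$ we get $n\prod_{h<i}y_h^{5n}\le y_i$ by induction.

We claim that $d|v_i|\le y_i$. If this holds for all $h<i$, then each $J_h$ has norm at most $y_h$. The product of the automata of Lemma 2 then has at most $\prod_{h<i}y_h^{5n}$ states. This number bounds $|v_i|$, and the claim follows.

Classify ideals by their shape and the positions of $\omega$. There are at most $\kappa=(4n)^n$ classes. Encode an ideal of the $j$-th class as a vector of $\mathbb N^{d+1}$: write $j$ and $\kappa-j$, then its bounds with $0$ in place of $\omega$, and pad with zeros. If one code is below another, the two ideals have the same class and the first is included in the second.

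By (1), the codes of the $J_i$ form a bad sequence, and the entries of the $i$-th code are at most $g^i(\kappa)$. Proposition 1 bounds the index $L$ at which the construction stops, independently of $u$. We have $P(u)\subseteq P(v_L)$ and $|v_L|\le g^L(n)$. Since $(L,n)\mapsto g^L(n)$ is in $\mathfrak F_3$, both bounds follow.

(2) Let $\gamma\in P(u)$, $K_0=n$ and $K_{i+1}=K_i^{6n}$. As $\gamma$ has fewer than $d$ gaps, $\gamma^{K_i}=\gamma^{K_{i+1}}$ for some $i<d$. This ideal meets $P(u)$. By Lemma 2, it meets some $P(v)$ with $|v|\le K_i^{5n}$. Then $d|v|\le K_{i+1}$, so $\gamma\in P(v)$ by Lemma 1. Finally, $|v|\le K_d=n^{(6n)^d}$. □

### D. Proof of Lemma 3

We first describe the relevant post-images.

**Proposition 2.** *For $w\in\Gamma^*$, we have $(\beta,\nu)\in P(\#w\#)$ iff there is $(j,c)\in\pi(w)$ such that $f_j\in\beta$, $\nu(z)=\nu(o)$ for all counters, and $\nu(t)=\nu(o)+c(t)$ for all parameters. For words $v$ not of this form, $P(v)$ contains no configuration with $\beta=\{f_j\}$.*

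*Proof.* Each rule is equivalent to a disjunction of terms that consist of one state and a data constraint. So $(\beta,\nu)\in P(v)$ iff some sequence of single states and valuations follows these terms from $q_{\mathrm{in}}$, reads $v$, and ends in a state of $\beta$ with valuation $\nu$. Such a sequence reaches $f_j$ only on a word $\#w\#$, and on such a word it can only end in some $f_j$.

Along the sequence, $c(t)=t-o$ is constant and non-negative. Before the closing $\#$, the difference $z-o$ is at least the value of the simulated counter. All tests are upper bounds, so the transitions form an accepting run of $\mathcal B^j$ under $c$. Conversely, such a run is reproduced by taking all increments equal to one. □

Every reachable configuration has $\beta\ne\emptyset$, and $F=\emptyset$, so the language is empty. If $\pi(w)\subseteq\pi(w')$, Proposition 2 gives $P(\#w\#)\subseteq P(\#w'\#)$.

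Conversely, suppose $P(\#w\#)\subseteq P(v)$. For each $(j,c)\in\pi(w)$, the set $P(v)$ contains the configuration with $\beta=\{f_j\}$, origin and counters $0$, and parameters $c$. As $\pi(w)\ne\emptyset$, Proposition 2 yields $v=\#w'\#$ and $\pi(w)\subseteq\pi(w')$. □

### E. Proof of Lemma 4

(1) Let $r$ be admissible. If $r\le4$, then $\min(i,N)\le i\le s+r$. If $r\ge0$, then $j\le N-s-r$. In that case $N\ge s+r$ and $i\ge N-j\ge s+r$, so $\min(i,N)\ge s+r$. Together, these implications say that $r$ is the true verdict.

(2) Here $\min(i,N)=i$, and $j\le t+4-r$ is equivalent to $i\ge s+r$. So the true verdict meets both conditions.

(3) If $r\in[0,4]$ is admissible and $i<s+r$, then $r-1$ is admissible too. □

### F. Proof of Lemma 5

We use induction on $k$. Any set with the stated properties is non-empty, since the empty word does not pass it. Also, a shortest word passing it has all its letters in $[0,2m+4]$, since other letters appear in no view.

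For $k=0$, take all offsets in $[0,2m]$. A word passes iff each letter of $[0,2m]$ occurs at least six times. Its length is then at least $6(2m+1)\ge2A_0(m)+4$.

For the step from $k$ to $k+1$, fix $m$ and let $\mu_h=A_k^h(1)$. For $h\in[0,m]$, let $w_h$ be a shortest word passing $C_{k,\mu_h}$. Set $N_0=6$ and $N_{h+1}=|w_h|$. By the induction hypothesis,
$$N_h\ge2\mu_h+4\quad\text{for all }h\in[0,m+1].\tag{2}$$
Thus $w_h$ is a word over $[0,N_h]$, and the offsets of $C_{k,\mu_h}$ are at most $N_h-4$. We define
$$C_{k+1,m}=\bigl\{\,(2h,\ c\cup\{s\mapsto p,\ t\mapsto N_h-4-p\})\ \bigm|\ h\in[0,m],\ (p,c)\in C_{k,\mu_h}\bigr\}.$$

*Every passing word is long.* Let $w$ pass $C_{k+1,m}$. Then $w|_{2h}$ is a non-empty sequence of rows for each $h\in[0,m]$. We prove by induction on $h$ that:

- (i) every block of $w|_{2h}$ has at least $N_h$ zeros;
- (ii) every row of $w|_{2h}$ has at least $N_{h+1}$ blocks.

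For $h=0$, (i) holds by the definition of a block.

Assume (i) for $h$. Take a row of $w|_{2h}$ whose blocks have counts $(i_1,j_1),\ldots,(i_\ell,j_\ell)$, and form the word
$$y=\min(i_1,N_h)\cdots\min(i_\ell,N_h).$$
Let $(p,c)\in C_{k,\mu_h}$, and consider an accepting run of $\mathcal B_{k+1}$ for the corresponding probe. By Lemma 4(1), it chooses the true verdict for every block. The verdicts of this row that lie in $W$ therefore spell $y|_p$, and so $y|_p\in L_c(\mathcal B_k)$. The word $y$ does not depend on the probe, so it passes $C_{k,\mu_h}$. Hence $\ell\ge|w_h|=N_{h+1}$, which is (ii).

Assume (ii) for some $h<m$. The $\ell$-th row of $w|_{2h}$ and the $\ell$-th block of $w|_{2h+2}$ are views of the same factor of $w$. This factor ends with the $\ell$-th occurrence of $2h+4$, and starts after the previous occurrence, or at the beginning of $w$. Its occurrences of $2h+2$ are exactly the ends of blocks in the first view, and exactly the zeros in the second. This gives (i) for $h+1$.

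By (ii) for $h=m$ and by (2), we obtain $|w|\ge N_{m+1}\ge2A_{k+1}(m)+4$.

*Some word passes.* We define words $X_h(i)$ for $h\in[0,m+1]$ and $i\in[0,N_h]$. Let $X_0(i)=0^i\,1\,0^{6-i}\,2$. Writing $w_h=y_1\ldots y_{N_{h+1}}$, let
$$X_{h+1}(i)=X_h(y_1)\cdots X_h(y_i)\ (2h+3)\ X_h(y_{i+1})\cdots X_h(y_{N_{h+1}})\ (2h+4).$$
The largest letter of $X_h(i)$ is $2h+2$, and it occurs only at the end. It follows that
$$X_h(i)|_{2h}=0^i\,1\,0^{N_h-i}\,2.$$
The letter $2h+3$ is deleted at offset $2h$. So $X_{h+1}(i)|_{2h}$ is a row $\rho_h$ that does not depend on $i$, and whose $\ell$-th block has counts $(y_\ell,N_h-y_\ell)$.

Let $w=X_{m+1}(0)$. For each $h\le m$, the word $w$ is a concatenation of words $X_{h+1}(\cdot)$ and of letters larger than $2h+4$. Hence $w|_{2h}\in\rho_h^+$. For the probe obtained from $(p,c)\in C_{k,\mu_h}$, the true verdicts are admissible by Lemma 4(2). In each row, those that lie in $W$ spell $w_h|_p\in L_c(\mathcal B_k)$. Thus $w$ passes $C_{k+1,m}$. □

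### G. Proof of Theorem 2

(1) Let $\Gamma=[0,2m+4]$. For $p\in[0,2m]$, let $\mathcal B^p$ read $w\in\Gamma^*$ and run $\mathcal B_k$ on $w|_p$. The profile of $w$ for this family is the set of probes that $w$ passes. The automaton $\mathcal A[\vec{\mathcal B}]$ has the stated size and number of variables, and no universal branching.

Take $w\in\Gamma^*$ passing $C_{k,m}$. By Lemma 3, any $v$ with $P(\#w\#)\subseteq P(v)$ has the form $\#w'\#$, where $w'$ passes $C_{k,m}$. By Lemma 5, $|v|\ge A_k(m)$.

(2) Use $\mathcal B_{2k}$ with $m=0$. There are six events, and the covering depth is at least $A_{2k}(0)\ge A_k(k)$. It remains to reduce the size, which we do with universal branching.

The automaton $\mathcal B_{2k}$ is a chain of $2k$ controllers followed by $\mathcal B_0$. Each member of the chain has bounded size and uses only its own counter and parameters. The first member reads the input and ignores the letter $3$. In one step, each controller sends its successor one of six messages: a letter of $W$, nothing, or a request to check that it is in a final state and restart. This request need not be forwarded, because a controller is final only when its last action was to restart its successor.

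Encode each message by three fresh variables, according to which of them equal $o$. Translate the members separately as in Section V-A, letting each transition also constrain the current values of its incoming and outgoing message variables. The opening $\#$ leads to the conjunction of the initial states of all members. On the closing $\#$, all members move to a common state $f$, the first one only from a final state, and all counters and message variables are set to $o$.

The branches read the same data, so they agree on the messages and jointly perform a run of $\mathcal B_{2k}$. Thus Proposition 2 and Lemma 3 hold as before, with the message variables equal to $o$ after the closing $\#$. There are $O(k)$ states, the opening rule has size $O(k)$, and all other rules have bounded size. □

### H. Proof of Theorem 3

Let $D$ be the total length of the interpolation problems solved so far. We show by induction that every formula in their interpolants entails $\mathsf{Post}(\iota,v)$ for some $v$ with $|v|\le D$. By (a), the same then holds for every label other than the empty conjunction $\top$.

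Consider a new problem, given by $\phi$ and $a_1\ldots a_\ell$. The formula $\phi$ is not $\top$, because a configuration with $\beta=\emptyset$ is accepting and has a step to itself on every event. By (b) and the induction hypothesis, $\phi$ entails some $\mathsf{Post}(\iota,v)$ with $|v|\le D$. By monotonicity, the $i$-th formula of the strongest interpolant entails $\mathsf{Post}(\iota,va_1\ldots a_i)$. This word has length at most $D+\ell$, which completes the induction.

When emptiness is reported, (c) shows that each $P(u)$ is included in some $P(v)$ with $|v|\le D$. Hence $D\ge\mathsf{cd}(\mathcal A)$. The last statement follows from Theorem 2(2). □

### I. Proof of Theorem 4

*Membership.* Run the antichain iteration with and without $e$, and compare the results. All inclusion tests are sentences of Presburger arithmetic, so the time is elementary in $n$ and the number of rounds [15]. By Theorem 1, it is at most Ackermannian.

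*Hardness.* A *tile system* is a tuple $\mathcal T=\langle T,H,V,\tau_0\rangle$, where $T$ is finite, $H,V\subseteq T^2$ and $\tau_0\in T$. A tiling of $\mathbb N^2$ or of a square $[0,R]^2$ puts $\tau_0$ at the origin, and respects $H$ horizontally and $V$ vertically.

We use the classical encoding of computations by tilings [4]. From a deterministic Turing machine started on a blank tape, it produces a tile system with two properties. If the machine runs forever, $\mathbb N^2$ has a tiling. If the machine halts within $R$ steps, some square of side $O(R)$ has none.

Given an instance of a problem in ACK, hard-wire it into a machine deciding the problem, and make the machine loop instead of accepting. In primitive recursive time we obtain $\mathcal T$ and $k$ such that:

- for a positive instance, $\mathcal T$ tiles $\mathbb N^2$;
- for a negative instance, $\mathcal T$ does not tile $[0,A_k(k)]^2$.

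A *numeral* is a word $x\diamond y\,;$ where $x,y\in[0,2k+4]^*$, and the diamond and semicolon are new letters. Its *body* is $xy$ and its counts are $(|x|,|y|)$. A *cell* consists of two numerals followed by a tile.

Add to $\mathcal B_k$ one counter and four parameters $s_1,t_1,s_2,t_2$. Verdicts for the first and second numeral of a cell are taken under $(s_1,t_1)$ and $(s_2,t_2)$, respectively. The family $\vec{\mathcal B}(\mathcal T)$ consists of the following capacity automata, which accept only sequences of cells:

- $\mathcal L_p$, for $p\in[0,2k]$, checks that $\mathcal B_k$ accepts the view at offset $p$ of every body.
- $\mathcal E$ checks that the verdicts $(0,0)$ are admissible for some cell.
- $\mathcal N$ guesses tiles $\tau,\tau',\tau''$ with $(\tau,\tau')\in H$ and $(\tau,\tau'')\in V$, and chooses an admissible verdict for every numeral. It checks that all cells with verdicts $(0,0)$, $(1,0)$ and $(0,1)$ carry $\tau$, $\tau'$ and $\tau''$, respectively. It also checks that every cell whose numerals both have first count $0$ carries $\tau_0$.

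Let $\mathcal T_0$ be the system with a single tile, compatible with itself in both directions. Write $\pi_0$ and $\pi$ for the profiles in $\vec{\mathcal B}(\mathcal T_0)$ and $\vec{\mathcal B}(\mathcal T)$, with the two families indexed in the same way.

In $\mathcal A[\vec{\mathcal B}(\mathcal T_0)]$, replace the opening $\#$ by a new event $\flat$ and the closing $\#$ by a new event $e$. Merge the result with $\mathcal A[\vec{\mathcal B}(\mathcal T)]$, sharing the variables, $q_{\mathrm{in}}$ and the states $f_j$, and keeping all other states apart. A word that contains $e$ has a non-empty post-image only if it has the form $\flat ue$ with $\pi_0(u)\neq\emptyset$. By Proposition 2, $e$ is redundant iff
$$\text{for every }u\text{ with }\pi_0(u)\ne\emptyset\text{ there is }w\text{ with }\pi_0(u)\subseteq\pi(w).\tag{3}$$

Suppose first that $\theta$ is a tiling of $\mathbb N^2$, and let $\pi_0(u)\ne\emptyset$. Then $u$ is a sequence of cells. Obtain $w$ by giving each cell the tile $\theta(i_1,i_2)$, where $i_1,i_2$ are the first counts of its numerals. The automata $\mathcal L_p$ and $\mathcal E$ ignore tiles, so they treat $u$ and $w$ alike.

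If $\mathcal N$ accepts $u$ under some valuation, then every numeral has an admissible verdict. On $w$, choose the least one for each numeral, and guess the tiles $\theta(s_1,s_2)$, $\theta(s_1+1,s_2)$ and $\theta(s_1,s_2+1)$. By Lemma 4(3) and $\theta(0,0)=\tau_0$, all checks succeed. Thus (3) holds.

Conversely, assume (3). Let $w_*$ be a shortest word passing $C_{k,k}$, and let $M=|w_*|\ge2A_k(k)+4$. Let $u$ list one cell for each $(i_1,i_2)\in[0,M]^2$, whose numerals have body $w_*$ and first counts $i_1$ and $i_2$. Then $\mathcal L_p$ accepts $u$ for every probe $(p,c)\in C_{k,k}$. By Lemma 4(2), both $\mathcal E$ and $\mathcal N$ accept $u$ whenever
$$s_1+t_1=s_2+t_2=M-4.$$
By (3), the same holds for some word $w$ with tiles from $\mathcal T$.

Every body in $w$ passes $C_{k,k}$, and so has length at least $M$. Define the *position* of a cell of $w$ as $(\min(i_1,M),\min(i_2,M))$, where $i_1,i_2$ are its first counts. By Lemma 4(1), only true verdicts are admissible under the above valuations.

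Now let $(s_1,s_2)\in[0,M-4]^2$. Acceptance by $\mathcal E$ shows that some cell has this position. Acceptance by $\mathcal N$ shows that all such cells carry the same tile, and that this tile is compatible with those at $(s_1+1,s_2)$ and $(s_1,s_2+1)$. The cells at the origin carry $\tau_0$. So $\mathcal T$ tiles $[0,M-4]^2$, which contains $[0,A_k(k)]^2$, and the instance is positive. □
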